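\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\BF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wM}{\widetilde M}

\title{The leading singular triplet of a fractional power of an accretive matrix can cost less than its action on one vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix with $A+A^*$ positive semidefinite, and fix $0<\alpha<1$. We determine, up to constants depending on $\alpha$, the worst-case number of products with $A$ and $A^*$ that a randomized algorithm needs, in exact arithmetic, for three tasks. For small relative tolerance $\eps$ and $n\ge\eps^{-3/\alpha}$, the norm $\|A^\alpha\|$ costs $\eps^{-1/(1+\alpha)}\log n$ products, a leading singular triplet with residual $\eps$ costs $\eps^{-1/(1+\alpha)}\log n+\eps^{-2/(1+2\alpha)}$, and one vector $A^\alpha v$ costs $\eps^{-1/\alpha}$. For the square root the exponents are $2/3$, $1$ and $2$. Hence, when $n$ is also polynomially bounded in $1/\eps$, the whole triplet is cheaper in the worst case than the first inner solve of inexact Lanczos bidiagonalization. The upper bounds rest on a superconvergence property: polynomials of degree $O(d)$ that approximate $A^\alpha$ to order $d^{-\alpha}$ reproduce its norm to order $d^{-1-\alpha}$.
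\end{abstract}

\section{Introduction}
Let $A\in\C^{n\times n}$ be \emph{accretive}, which means that its Hermitian part $A_H=\frac12(A+A^*)$ is positive semidefinite, and let $0<\alpha<1$. We ask how many products with $A$ and $A^*$ are needed to approximate the largest singular value of the principal power $A^\alpha$, together with its singular vectors. We write
\[
F=A^\alpha,\qquad \sigma=\|F\|,\qquad
\BF=\begin{bmatrix}0&F\\F^*&0\end{bmatrix}.
\]

If $A$ is normal then $\sigma=\|A\|^\alpha$, and the Lanczos method reaches relative accuracy $\eps$ with $O(\eps^{-1/2}\log n)$ products \cite{KW}. For non-normal $A$ and general $f$, Gaaf and Simoncini \cite{GS} apply Lanczos bidiagonalization to $f(A)$ and replace each product $f(A)v$ or $f(A)^*u$ by an inner Krylov iteration. The first inner solves are accurate, and the tolerance may be relaxed as the outer residual falls.

One of their experiments suggests that this much inner accuracy is not always needed. For the square root of an accretive convection--diffusion matrix, bidiagonalization took 16 outer and 5145 inner iterations. The power method took 52 outer but only 1479 inner iterations, because its inner solves became cheaper as it went on. They left this behavior for future study \cite[section 8.1]{GS}. We prove that an effect of this kind is a general consequence of accretivity, and we determine how much can be gained from it.

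An algorithm knows $n$, $\alpha$ and $\eps$, and sees $A$ only through exact products $Ax$ and $A^*x$. It may be adaptive and randomized, and it must succeed with probability at least $2/3$ on every accretive $A$. Its \emph{cost} is the largest number of products it uses. We consider three problems.
\begin{itemize}
\item[(N)] \emph{Norm.} Find $\theta\in\R$ with $|\theta-\sigma|\le\eps\sigma$.
\item[(T)] \emph{Triplet.} Find such a $\theta$ and a unit vector $w\in\C^{2n}$ with $\|\BF w-\theta w\|\le\eps\sigma$. This is the true residual that the stopping criterion of \cite{GS} aims to control.
\item[(P)] \emph{Product.} Given a unit vector $v$, find $z$ with $\|z-Fv\|\le\eps\sigma$.
\end{itemize}

\begin{theorem}\label{thm:main}
For each $\alpha\in(0,1)$ there is $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $n\ge\eps^{-3/\alpha}$, the least possible costs are as follows, up to factors depending only on $\alpha$:
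\[
\begin{array}{c|c|c}
&\text{general }\alpha&\alpha=1/2\\ \hline
{\rm(N)}&\eps^{-1/(1+\alpha)}\log n&\eps^{-2/3}\log n\\
{\rm(T)}&\eps^{-1/(1+\alpha)}\log n+\eps^{-2/(1+2\alpha)}&\eps^{-2/3}\log n+\eps^{-1}\\
{\rm(P)}&\eps^{-1/\alpha}&\eps^{-2}
\end{array}
\]
The upper bounds hold for all $n\ge2$. The lower bound for {\rm(P)} holds even if $v$ is drawn uniformly from the real unit sphere.
\end{theorem}

The first two rows are the contribution of this paper, and the third serves as a benchmark. By the third row, any nested method that guarantees accuracy $\eps\sigma$ in its first product, from such a random start, has cost at least of order $\eps^{-1/\alpha}$. This holds for every inner solver in our model and every later relaxation. When $n$ is polynomial in $1/\eps$, the first two rows are smaller by a power of $\eps$. The first row also shows that non-normality strictly raises the exponent $1/2$ of the normal case.

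Section \ref{sec:known} discusses earlier work. Section \ref{sec:spectral} shows that the dominant singular vectors are only weakly coupled to the branch point, and section \ref{sec:poly} derives superconvergence from this. The algorithms are in section \ref{sec:alg} and the lower bounds in section \ref{sec:lower}. Section \ref{sec:final} comments on the scope of the results.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $[x;y]$ is a stacked column vector, and $\preceq$ is the positive semidefinite order. The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $\alpha$ and may change from line to line. The tolerance $\eps$ is always assumed small enough in terms of $\alpha$. All three problems are invariant under positive scaling, and we call $A$ \emph{normalized} if it is accretive and $\frac14\le\|A\|\le\frac12$.

\section{Available techniques and bounds}\label{sec:known}
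We know of no earlier sharp bounds for (N) or (T). The closest results, and the tools we borrow, are the following.
\begin{enumerate}
\item Applying the Lanczos bound of \cite{KW} to a uniformly accurate polynomial in $A$ solves (N) with $O(\eps^{-1/2-1/\alpha}\log n)$ products. For the square root this is $\eps^{-5/2}\log n$. Relaxation \cite{GS,Sim} lowers the cost of the later inner solves. In convex optimization with sufficiently expensive gradients, multilevel methods reduce the total cost to that of one accurate evaluation, which is optimal for a black-box hierarchy \cite{PJ}. Here the structure of $A^\alpha$ lets us go below one evaluation. Error bounds for the Arnoldi approximation of $A^{1/2}v$ with non-Hermitian $A$ are given in \cite{AHPX}. They do not single out the dominant singular vectors.

\item Kato \cite{Kato} showed that $\|A^\alpha x\|$ and $\|(A^*)^\alpha x\|$ are comparable for accretive $A$ and $\alpha<1/2$. This fails at $\alpha=1/2$ \cite{Mc}. Section \ref{sec:spectral} shares the idea of measuring $A$ and $A^*$ on a common scale, with a norm that works for all $\alpha<1$. Its last step is a two-norm argument of the kind used in \cite{LY}.

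\item Recursive Chebyshev preconditioning comes from algebraic multilevel iteration \cite{AV}. Moving a shift towards the top eigenvalue by inverse iteration is analyzed in \cite{Garber}. Section \ref{sec:alg} combines the two.

\item Lower bounds of order $\eps^{-1/2}\log n$ for Hermitian eigenvector and low-rank problems appear in \cite{SER,BN}. Chewi et al.\ \cite{Chewi} reduced adaptive algorithms to block Krylov data and compared such data by moment matching. The method was refined in \cite{DEM}, for spectra on two intervals, and simplified in \cite{Shamir}. Proposition \ref{prop:sim} and Lemma \ref{lem:gap} are versions of these arguments, proved here for completeness. The bound for (P) combines them with a theorem of Bernstein. The new parts of section \ref{sec:lower} are the two non-normal constructions.
\end{enumerate}

\section{Spectral properties of the dominant singular vectors}\label{sec:spectral}
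Let $A\ne0$ be accretive, and put $R_t=(A+tI)^{-1}$ for $t>0$. Since $\|(A+tI)x\|^2\ge\|Ax\|^2+t^2\|x\|^2$, both $tR_t$ and $AR_t=I-tR_t$ are contractions. We use the standard formulas
\begin{equation}\label{eq:int}
A^\alpha=c_\alpha\int_0^\infty\tau^{\alpha-1}AR_\tau\,d\tau,
\qquad
c_\alpha\int_0^\infty\frac{\tau^{\alpha-1}\,d\tau}{(1+\tau/b)^2}=(1-\alpha)b^\alpha ,
\end{equation}
where $b>0$ and $c_\alpha=\sin(\pi\alpha)/\pi\le\min\{\alpha,1-\alpha\}$. They give
\begin{equation}\label{eq:size}
(1-\alpha)\|A\|^\alpha\le\sigma\le2\|A\|^\alpha .
\end{equation}
For the upper bound, use $\|AR_\tau\|\le\min\{1,\|A\|/\tau\}$. For the lower bound, take a unit vector $x$ with $\|Ax\|=\|A\|$ and integrate
\[
\re x^*AR_\tau x\ge\|R_\tau Ax\|^2\ge(1+\tau/\|A\|)^{-2}.
\]

The quantity $\|tR_tx\|$ measures how much of $x$ lies within distance $t$ of the branch point. To control it under both $F$ and $F^*$, let $K_t=(A_H+tI)^{1/2}$. The identity $\frac12(R_t+R_t^*)=R_t^*K_t^2R_t$ shows that
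\[
|x|_t:=(\re x^*R_tx)^{1/2}=\|K_tR_tx\|
\]
is a norm. By the first expression, \emph{it does not change when $A$ is replaced by $A^*$}. It satisfies
\begin{equation}\label{eq:tnorm}
\sqrt t\,\|R_tx\|\le|x|_t\le\|x\|/\sqrt t .
\end{equation}
If $A$ is nonsingular, then $\nu(x):=\sup_{t>0}|x|_t$ is finite and is also a norm.

\begin{lemma}\label{lem:smooth}
If $A$ is normalized and nonsingular, then for all $x$,
\[
\max\{\nu(Fx),\nu(F^*x)\}\le4\,\nu(x)^{1-\alpha}\|x\|^\alpha .
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $F$. For any $y$,
\begin{equation}\label{eq:Ay}
|Ay|_t=\|K_t(I-tR_t)y\|\le\|K_ty\|+\sqrt t\,\|y\|\le2\|K_ty\| .
\end{equation}
For $t\le\tau$ this gives $|AR_\tau x|_t\le2\|K_\tau R_\tau x\|=2|x|_\tau$. For $t>\tau$, (\ref{eq:tnorm}) gives
\[
|AR_\tau x|_t\le|x|_t+\tau\|R_\tau x\|/\sqrt t\le|x|_t+|x|_\tau .
\]
Hence $\nu(AR_\tau x)\le2\nu(x)$.

We also have $\nu(Ay)\le2\|y\|$, by (\ref{eq:Ay}) for $t\le\frac12$ and by (\ref{eq:tnorm}) for $t>\frac12$. Hence $\nu(AR_\tau x)\le2\|x\|/\tau$. Splitting the first integral in (\ref{eq:int}) at $b$, we get
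\[
\nu(Fx)\le2b^\alpha\nu(x)+2b^{\alpha-1}\|x\| .
\]
For $x\neq0$, take $b=\|x\|/\nu(x)$.
\end{proof}

Let $\mathcal U$ and $\mathcal V$ be the spans of the left and of the right singular vectors of $F$ with singular value at least $\sigma/2$. The next estimate needs no gap between singular values.

\begin{proposition}\label{prop:dom}
If $A$ is normalized, then for all $t>0$, $u\in\mathcal U$ and $v\in\mathcal V$,
\[
\|tR_t^*u\|\le C\sqrt t\,\|u\|,\qquad \|tR_tv\|\le C\sqrt t\,\|v\| .
\]
\end{proposition}

\begin{proof}
If $Ax=0$ then $x^*A_Hx=0$, so $A_Hx=0$ and $A^*x=0$. Thus $\ker A$ reduces $A$ and is orthogonal to $\mathcal U$ and $\mathcal V$. We may therefore assume that $A$ is nonsingular.

Let $\nu_0$ be the maximum of $\nu$ over the unit vectors of $\mathcal U\cup\mathcal V$. Each of these vectors equals $Fx$ or $F^*x$ for some $x\in\mathcal U\cup\mathcal V$ with $\|x\|\le2/\sigma$. Lemma \ref{lem:smooth} gives $\nu_0\le(8/\sigma)\nu_0^{1-\alpha}$. So $\nu_0\le(8/\sigma)^{1/\alpha}\le C$ by (\ref{eq:size}). Now apply (\ref{eq:tnorm}) to $A$ and to $A^*$.
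\end{proof}

\section{Approximation of $A^\alpha$ and superconvergence of the norm}\label{sec:poly}
To use Proposition \ref{prop:dom}, we need polynomials whose error has a factor like $tR_t$ on each side. For an integer $d\ge1$ let
\[
\varphi(z)=1-z+z^2,\qquad q_d(z)=\frac1d\sum_{k=1}^d\varphi(z)^k,
\]
\[
p_d(z)=c_\alpha\int_0^\infty\tau^{\alpha-1}\,
\frac{z+\tau\,q_d(z)^2/q_d(-\tau)^2}{z+\tau}\,d\tau .
\]
The numerator vanishes at $z=-\tau$, so the fraction is a polynomial in $z$ of degree less than $4d$. Since $q_d(-\tau)\ge1+d\tau/2$, the integral converges for every $z>0$, and hence coefficientwise. Thus $p_d$ is a real polynomial of degree less than $4d$.

\begin{lemma}\label{lem:poly}
Let $A$ be accretive with $\|A\|\le\frac12$, and let $t=1/d$. Then $\|q_d(A)\|\le1$, $\|q_d(A)x\|\le5\|tR_tx\|$ for all $x$, and
\[
p_d(A)-A^\alpha=q_d(A)\,B\,q_d(A)\quad\text{with}\quad\|B\|\le2d^{-\alpha}.
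\]
\end{lemma}

\begin{proof}
Expanding both sides verifies the identity
\[
I-\varphi(A)^*\varphi(A)=A^*(I-A^*A)A+2(I-A)^*A_H(I-A).
\]
The right side is positive semidefinite, so $\varphi(A)$ and $q_d(A)$ are contractions. From $dz(1-z)q_d=\varphi-\varphi^{d+1}$ and $\|(I-A)^{-1}\|\le2$ we get $\|(I+dA)q_d(A)\|\le5$. As $tR_t=(I+dA)^{-1}$, the second claim follows.

By (\ref{eq:int}), the factorization holds with $B=c_\alpha\int_0^\infty\tau^\alpha q_d(-\tau)^{-2}R_\tau\,d\tau$, and $\|B\|\le(1-\alpha)(2/d)^\alpha$.
\end{proof}

Let $\BF_d$ be the Hermitian matrix obtained from $\BF$ by replacing $F$ with $p_d(A)$. Applying it to a vector costs at most $8d$ products.

\begin{theorem}\label{thm:super}
Let $A$ be normalized, $\lambda\ge\sigma$, and $M=\lambda I-\BF$. For all $d\ge1$ and $w\in\C^{2n}$,
\begin{align}
|w^*(\BF_d-\BF)w|&\le Cd^{-\alpha}\big(w^*Mw+d^{-1}\|w\|^2\big),\label{eq:form}\\
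\|(\BF_d-\BF)w\|&\le Cd^{-\alpha}\big(\|Mw\|+d^{-1/2}\|w\|\big).\label{eq:vec}
\end{align}
In particular, $\big|\,\|p_d(A)\|-\|A^\alpha\|\,\big|\le Cd^{-1-\alpha}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:poly},
\[
\BF_d-\BF=\mathcal Q^*\begin{bmatrix}0&B\\B^*&0\end{bmatrix}\mathcal Q,
\qquad
\mathcal Q=\begin{bmatrix}q_d(A^*)&0\\0&q_d(A)\end{bmatrix}.
\]
Write $w=w_++w_-$, where $w_+$ is the projection onto the eigenvectors of $\BF$ with eigenvalue at least $\sigma/2$. Then $w_+=[u;v]$ with $u\in\mathcal U$ and $v\in\mathcal V$. Lemma \ref{lem:poly}, for $A$ and $A^*$, and Proposition \ref{prop:dom} give
\[
\|\mathcal Qw\|\le Cd^{-1/2}\|w\|+\|w_-\| .
\]
Moreover, $\|w_-\|^2\le(2/\sigma)\,w^*Mw$ and $\|w_-\|\le(2/\sigma)\|Mw\|$. This proves (\ref{eq:form}) and (\ref{eq:vec}).

For the last claim we may assume $Cd^{-\alpha}\le1$, since Lemma \ref{lem:poly} covers bounded $d$. Take $\lambda=\sigma$ and $\|w\|=1$, so that $w^*\BF w=\sigma-w^*Mw$. Then (\ref{eq:form}) gives $w^*\BF_dw\le\sigma+Cd^{-1-\alpha}$. If $Mw=0$, it also gives $w^*\BF_dw\ge\sigma-Cd^{-1-\alpha}$.
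\end{proof}

\subsection{The cost of the inner iteration}
The gain carries over to the standard Krylov inner solver of \cite{GS}. For a unit vector $v$, let $P_k$ be the Arnoldi basis of $\operatorname{span}\{v,\dots,A^{k-1}v\}$, and let $H_k=P_k^*AP_k$.

\begin{corollary}\label{cor:arnoldi}
For accretive $A\ne0$ and $k\ge4$,
\[
\|A^\alpha v-P_kH_k^\alpha e_1\|\le C\sigma k^{-\alpha}\big(k^{-1/2}+\operatorname{dist}(v,\mathcal V)\big).
\]
\end{corollary}

\begin{proof}
Normalize $A$ and put $d=\lfloor k/4\rfloor$. The matrix $H_k$ is accretive with $\|H_k\|\le\frac12$. The Arnoldi approximation is exact for $p_d$ and $q_d$, so in particular $\|q_d(H_k)e_1\|=\|q_d(A)v\|$. Lemma \ref{lem:poly}, applied to $A$ and to $H_k$, therefore bounds the error by $4d^{-\alpha}\|q_d(A)v\|$. Split $v$ along $\mathcal V$ and $\mathcal V^\perp$ and use Proposition \ref{prop:dom}.
\end{proof}

Since $\operatorname{dist}(v,\mathcal V)\le1$, this proves the upper bound for (P).

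The corollary also gives a mechanism for the observation in \cite{GS}. Let $\hat v$ be a leading right singular vector and $v_0$ a unit starting vector. The normalized exact power iterates $v_j\propto(F^*F)^jv_0$ satisfy $\operatorname{dist}(v_j,\mathcal V)\le4^{-j}/|\hat v^*v_0|$. For the square root, the bound on the number of inner steps thus falls from $O(\eps^{-2})$ to $O(\eps^{-1})$ within logarithmically many outer steps. Lanczos vectors are mutually orthogonal and need not approach $\mathcal V$.

\section{A multilevel method}\label{sec:alg}
For positive definite $X,Y$, write $X\approx_\eta Y$ if $e^{-\eta}Y\preceq X\preceq e^\eta Y$. This relation is preserved by inversion, and the parameters add along chains. If $\lambda-\sigma\ge\delta>0$, then (\ref{eq:form}) implies
\begin{equation}\label{eq:rel}
\lambda I-\BF_d\approx_\eta\lambda I-\BF
\quad\text{whenever}\quad
C\big(d^{-\alpha}+d^{-1-\alpha}/\delta\big)\le\eta\le1 .
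\end{equation}
So a degree of order $\delta^{-\beta}$, with $\beta=1/(1+\alpha)$, suffices at distance $\delta$ from $\sigma$. We shall move the shift towards $\sigma$ and precondition each level with the previous one. Two standard tools are needed.

\emph{Chebyshev iteration.} Let $Z$ and $\wM$ be positive definite with $\spec(Z\wM)\subset[a,b]$, where $0<a<b$. Let $1-x\pi(x)$ be the Chebyshev polynomial of degree $m$ for $[a,b]$, scaled to equal $1$ at $0$. Then $Z'=\pi(Z\wM)Z$ is Hermitian, it is applied with at most $m$ applications each of $Z$ and $\wM$, and
\begin{equation}\label{eq:cheb}
\spec(Z'\wM)\subset[1-\xi,1+\xi],\qquad
\xi=2\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^m .
\end{equation}
If $\xi\le\frac12$, then $Z'\approx_{2\xi}\wM^{-1}$. We write $Z'={\tt cheb}(Z,\wM,[a,b],m)$.

\emph{Power method.} Let $Z\ne0$ be positive semidefinite of order $N$, and let $g$ be uniform on the complex unit sphere. The sequence $g^*Z^kg$ is log-convex. Hence the Rayleigh quotient of $Z^kg$ is at least $(g^*Z^{2k}g)^{1/(2k)}\ge\|Z\|\,|g_1|^{1/k}$, where $g_1$ is the coordinate along a top eigenvector. Also $\Pr(|g_1|^2\le p/N)\le p$. Thus $O(\eta^{-1}\log(N/p))$ steps give a Rayleigh quotient of at least $e^{-\eta}\|Z\|$, with failure probability at most $p$.

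We now fix the parameters. For $\rho\ge3$ put
\[
\eta=\frac1{12\rho},\qquad m=\big\lceil3\sqrt\rho\,\log(4/\eta)\big\rceil .
\]
Because $\beta>\frac12$, we can fix $\rho=\rho(\alpha)$ so large that $m\le\rho^\beta/2$. Put $\delta_j=\rho^{-j}$ and $d_j=\lceil\Gamma\delta_j^{-\beta}\rceil$. Here $\Gamma=\Gamma(\alpha)\ge1$ is so large that the condition in (\ref{eq:rel}) holds for $(d,\delta)=(d_j,\delta_j)$ and all $j\ge0$. Let $L$ be the least integer with $3\delta_L\le\eps(1-\alpha)/4$.

\medskip
\noindent\hrulefill\\
{\bf Algorithm 1:} Multilevel approximation of $\|A^\alpha\|$\\[1mm]
\begin{tabular}{rp{0.86\textwidth}}
1:&Estimate $\|A\|^2$ within a factor $e$ by the power method on $A^*A$, with failure probability $1/12$. If the estimate is $0$, return $0$. Otherwise divide $A$ by four times its square root.\\
2:&Set $\lambda_0=3$ and $Z_{-1}=I$. For $j=0,\dots,L$ do lines 3--5.\\
3:&\quad Define $\wM_j=\lambda_jI-\BF_{d_j}$ and $Z_j={\tt cheb}(Z_{j-1},\wM_j,[\frac1{6\rho},6],m)$.\\
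4:&\quad By the power method, with failure probability $2^{j-L}/12$, find a unit vector $w_j$ with $\mu_j:=w_j^*Z_jw_j\ge e^{-\eta}\|Z_j\|$.\\
5:&\quad Set $\lambda_{j+1}=\lambda_j-1/\mu_j+2\delta_{j+1}$.\\
6:&Return $\theta=\lambda_L$, with the scaling undone.
\end{tabular}\\
\noindent\mbox{}\hrulefill
\medskip

The matrices $Z_j$ are applied recursively and are never formed.

\begin{theorem}\label{thm:upperN}
For $n\ge2$, Algorithm 1 solves {\rm(N)} with $O(\eps^{-1/(1+\alpha)}\log n)$ products.
\end{theorem}

\begin{proof}
The failure probabilities sum to at most $1/4$. Suppose that $A\neq0$ and no call fails. After line 1, $A$ is normalized, so $(1-\alpha)/4\le\sigma<2$ by (\ref{eq:size}). With $M_j=\lambda_jI-\BF$, we show by induction that
\begin{equation}\label{eq:inv}
\delta_j\le\lambda_j-\sigma\le3\delta_j,\qquad Z_j\approx_{2\eta}M_j^{-1}.
\end{equation}
The first assertion holds for $j=0$. Assume it at level $j$, and assume both assertions at earlier levels. Then $\wM_j\approx_\eta M_j$ by (\ref{eq:rel}).

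For $j=0$ we have $\spec(M_0)\subset[1,5]$. For $j\ge1$ the bounds on the shifts give $M_j\preceq M_{j-1}\preceq3\rho M_j$. In both cases $\spec(Z_{j-1}\wM_j)\subset[\frac1{6\rho},6]$. In (\ref{eq:cheb}) we then have $\xi\le2e^{-m/(3\sqrt\rho)}\le\eta/2$, which proves the second assertion at level $j$.

It follows that $1/\mu_j$ is within a factor $e^{3\eta}$ of $\lambda_j-\sigma$. Hence
\[
|\lambda_j-1/\mu_j-\sigma|\le3\delta_j(e^{3\eta}-1)\le12\eta\delta_j=\delta_{j+1},
\]
which gives the first assertion at level $j+1$. In particular $0\le\lambda_L-\sigma\le\eps\sigma$.

Let $W_j$ be the cost of applying $Z_j$. Then $W_{-1}=0$ and $W_j\le m(W_{j-1}+8d_j)$. Since $m\le\rho^\beta/2$, we get $W_j=O(\rho^{\beta j})$. The total cost is
\[
O\Big(\sum_{j=0}^L\rho^{\beta j}(\log n+L-j)\Big)=O(\rho^{\beta L}\log n)=O(\eps^{-\beta}\log n).
\]
\end{proof}

\subsection{Refining the singular vectors}
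By (\ref{eq:vec}), a residual of size $\delta$ calls for a degree of order $\delta^{-\beta'}$, where $\beta'=2/(1+2\alpha)>\beta$. A polynomial of that degree has to be applied only a bounded number of times.

\begin{theorem}\label{thm:upperT}
For $n\ge2$, problem {\rm(T)} can be solved with $O(\eps^{-\beta}\log n+\eps^{-\beta'})$ products.
\end{theorem}

\begin{proof}
Run Algorithm 1 and assume (\ref{eq:inv}). Put $\delta=\delta_L$, $M=M_L$, and
\[
d'=\lceil\delta^{-(\beta+\beta')/2}\rceil,\quad d''=\lceil\delta^{-\beta'}\rceil,\quad
M'=\lambda_LI-\BF_{d'},\quad M''=\lambda_LI-\BF_{d''}.
\]
By (\ref{eq:rel}) there is $\kappa=\kappa(\alpha)>0$ such that $M'\approx_{\delta^\kappa}M$ and $M''\approx_{\delta^\kappa}M$ for small $\delta$.

Since $Z_L\approx_{3\eta}(M')^{-1}$, a Chebyshev iteration with $O(\log(1/\delta))$ steps gives $Z'\approx_{\delta^\kappa}(M')^{-1}$. Applying $Z'$ costs $O((W_L+d')\log(1/\delta))=O(d'')$. As $Z'\approx_{3\delta^\kappa}(M'')^{-1}$, we may put
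\[
Z''={\tt cheb}\big(Z',M'',[e^{-3\delta^\kappa},e^{3\delta^\kappa}],\lceil2/\kappa\rceil\big).
\]
Applying $Z''$ also costs $O(d'')$, and (\ref{eq:cheb}) holds for it with $\xi\le C\delta^2\le\delta$.

Let $y=Z''w_L$ and $w=y/\|y\|$. Since $Z''\approx_1Z_L$, we have $\|y\|\ge w_L^*Z''w_L\ge\mu_L/e\ge c/\delta$. The condition number of $M''$ is $O(1/\delta)$, so $\|M''Z''-I\|\le C\xi\delta^{-1/2}\le1$. Hence $\|M''y\|\le2$ and $\|M''w\|\le C\delta$. Now (\ref{eq:vec}) gives
\[
\|Mw\|\le C\delta+C(d'')^{-\alpha}\|Mw\|+C(d'')^{-\alpha-1/2}.
\]
The last term is at most $C\delta$, and the middle term can be absorbed on the left. So $\|\BF w-\lambda_Lw\|\le C\delta$. Running the procedure with $c\eps$ in place of $\eps$ completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We hide a fixed real matrix by a random change of basis. The following form of the block Krylov simulation of \cite{Chewi} is proved in the appendix.

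\begin{proposition}\label{prop:sim}
Let $D\in\R^{N\times N}$, and let $Q$ be a Haar-distributed orthogonal matrix. Suppose that an algorithm multiplies $QDQ^\top$ or its transpose by real vectors $x_1,\dots,x_T$. The run can be realized jointly with a standard Gaussian matrix $G=[g_1,\dots,g_T]\in\R^{N\times T}$ so that the following hold.
\begin{itemize}
\item[(a)] Each $Q^\top x_k$ is a linear combination, with random real coefficients, of the vectors obtained from $g_1,\dots,g_T$ by at most $T$ multiplications with $D$ or $D^\top$. If $\|x_1\|=1$, then $Q^\top x_1=g_1/\|g_1\|$.
\item[(b)] If $D=D^\top$, everything the algorithm sees is a function of the matrices $G^\top D^kG$, $0\le k\le2T$, and of auxiliary variables independent of $G$. Neither the function nor the law of these variables depends on $D$.
\end{itemize}
\end{proposition}

A product with a complex vector counts as two real products. To apply (a) to an output vector, we treat its real and imaginary parts as further queries. We also use the following consequence of \cite[Theorem II.13]{DS}. If $\ell\ge16p$, the singular values of a standard Gaussian $p\times\ell$ matrix satisfy
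\begin{equation}\label{eq:gauss}
\tfrac12\sqrt\ell\le\sigma_{\min}\le\sigma_{\max}\le\tfrac32\sqrt\ell
\quad\text{with probability at least }1-2e^{-\ell/32}.
\end{equation}
In this section $c_0=\cos(\pi\alpha/2)$.

\subsection{The norm}
We encode an \emph{interior} eigenvalue problem in the largest singular value of $A^\alpha$. We first record the cost of the interior problem.

\begin{lemma}\label{lem:gap}
Let $\gamma>0$ be sufficiently small and $N\ge\gamma^{-4}$. Let $Y$ be real symmetric of order $N$ with $\|Y\|\le1$, and suppose that $Y$ is either singular or has no eigenvalue in $(-\gamma,\gamma)$. Deciding which, with probability at least $2/3$ for every such $Y$, requires more than $(\log N)/(30\gamma)$ real products.
\end{lemma}

\begin{proof}
Put $T=\lfloor(\log N)/(30\gamma)\rfloor$. Let $\xi_0,\dots,\xi_T$ be the extreme points of the Chebyshev polynomial of degree $T$ for $[\gamma^2,1]$, and let $L_0,\dots,L_T$ be the Lagrange polynomials for these points. The numbers $L_j(0)$ alternate in sign. So $\sum_j|L_j(0)|$ is the modulus of the Chebyshev polynomial at $0$, which is at most $(\frac{1+\gamma}{1-\gamma})^T\le e^{3\gamma T}$. Give both points $\pm\sqrt{\xi_j}$ the weight $L_j(0)/2$. This yields $2T+2$ nodes $y_i$ and weights $\omega_i$ with $\gamma\le|y_i|\le1$ and
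\[
\sum_i\omega_iy_i^k=0^k\quad(0\le k\le2T),\qquad\sum_i|\omega_i|\le N^{1/10},
\]
where $0^0=1$.

Let $D$ be diagonal. Its first $N-1$ entries are the $y_i$, with multiplicities $\ell_i\ge\ell:=\lfloor(N-1)/(2T+2)\rfloor$. Its last entry is either $0$ or $y_1$. Take $Y=QDQ^\top$. In both cases
\[
G^\top D^kG=\sum_iy_i^k\,(S_i+a_i\,gg^\top),\qquad0\le k\le2T .
\]
Here $g^\top$ is the last row of $G$, and the $S_i$ are $T\times T$ Wishart matrices with $\ell_i$ degrees of freedom, independent of each other and of $g$. In the first case $a_i=\omega_i$. In the second, $a_1=1$ and the other $a_i$ vanish.

Condition on $g$ and rotate it to $\|g\|e_1$, which preserves the law of the $S_i$. The two cases then differ by shifts of the $(1,1)$ entries. Given the other entries of $S_i$, its $(1,1)$ entry is a constant plus a Schur complement, which is $\chi^2$ with $\ell_i-T+1$ degrees of freedom. That density is unimodal and bounded by $(\ell-T+1)^{-1/2}$. A shift by $h$ therefore changes the law by at most $|h|(\ell-T+1)^{-1/2}$ in total variation.

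Sum over $i$, and use $\mathbb E\|g\|^2=T\le N^{1/4}\log N$. The total variation distance between the two cases is at most
\[
\frac{(N^{1/10}+1)\,T}{\sqrt{\ell-T+1}}=O\big(N^{-1/40}\log^{3/2}N\big).
\]
This is less than $1/3$ for small $\gamma$. By Proposition \ref{prop:sim}(b), $T$ products cannot give success probability $2/3$ in both cases.
\end{proof}

The encoding uses a $2\times2$ matrix whose norm has a peak of width $s$ and height of order $s^{1+\alpha}$.

\begin{lemma}\label{lem:two}
There is $r_0=r_0(\alpha)\in(0,\frac14]$ such that, for $\zeta=s+iy$ with $0<s\le r_0$ and $|y|\le r_0$, the matrix $A_\zeta=\left[\begin{smallmatrix}1&0\\\sqrt s&\zeta\end{smallmatrix}\right]$ is accretive and
\[
1+s-3s|\zeta|^\alpha\le\|A_\zeta^\alpha\|^2\le1+s-c_0s|\zeta|^\alpha .
\]
\end{lemma}

\begin{proof}
The Hermitian part has positive trace and determinant $3s/4$. We have
\[
A_\zeta^\alpha=\begin{bmatrix}1&0\\\sqrt s\,h&\zeta^\alpha\end{bmatrix},\qquad h=\frac{1-\zeta^\alpha}{1-\zeta}.
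\]
Its squared norm $X\ge1$ satisfies $(X-1)(X-|\zeta|^{2\alpha})=s|h|^2X$. Therefore
\[
X-1=\frac{s|h|^2}{1-|\zeta|^{2\alpha}/X}
=s\Big(1-2\re\zeta^\alpha+O(|\zeta|^{2\alpha}+|\zeta|)\Big).
\]
Now use $c_0|\zeta|^\alpha\le\re\zeta^\alpha\le|\zeta|^\alpha$ and take $r_0$ small.
\end{proof}

\begin{theorem}\label{thm:lowerN}
For $n\ge\eps^{-3/\alpha}$, problem {\rm(N)}, and hence {\rm(T)}, requires at least $c\,\eps^{-1/(1+\alpha)}\log n$ products.
\end{theorem}

\begin{proof}
Put $s=(9\eps)^{1/(1+\alpha)}$, $\gamma=(4/c_0)^{1/\alpha}s/r_0$ and $N=\lfloor n/2\rfloor$. Since $4/(1+\alpha)<3/\alpha$, we have $N\ge\gamma^{-4}$. For $Y$ as in Lemma \ref{lem:gap}, let
\begin{equation}\label{eq:hard}
A=\begin{bmatrix}I&0\\\sqrt s\,I&sI+ir_0Y\end{bmatrix},
\end{equation}
with a zero row and column appended if $n$ is odd. A product with $A$ or $A^*$ takes two real products with $Y$.

The matrix (\ref{eq:hard}) is unitarily similar to the direct sum of the $A_{s+ir_0y}$ over the eigenvalues $y$ of $Y$. By Lemma \ref{lem:two} it is accretive, and
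\[
\begin{array}{ll}
\sigma^2\ge\sigma_+^2:=1+s-3s^{1+\alpha}&\text{if $Y$ is singular},\\
\sigma^2\le\sigma_-^2:=1+s-4s^{1+\alpha}&\text{otherwise}.
\end{array}
\]
Since $\sigma_+^2-\sigma_-^2=9\eps>\eps(\sigma_++\sigma_-)^2$, we have $(1-\eps)\sigma_+>(1+\eps)\sigma_-$. A solution of (N) thus decides the problem of Lemma \ref{lem:gap}.
\end{proof}

The matrix (\ref{eq:hard}) has an eigenvector basis with condition number $1+O(\sqrt s)$. A slight departure from normality is therefore enough to raise the exponent.

\subsection{The triplet}
Here we use a matrix whose leading singular vectors have slowly decaying tails. Let $A_0$ be lower bidiagonal, indexed by $0,\dots,5T$, with diagonal $(a,1,\dots,1)$ and all subdiagonal entries equal to $-1$. It is accretive for $a\ge1$. Let $F_0=A_0^\alpha$, and let $\BF_0$ be the associated Hermitian matrix. Call $[u;v]$ \emph{localized} if $u$ and $v$ are supported in one common set of at most $2T+1$ consecutive indices.

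\begin{lemma}\label{lem:tail}
There is $a=a(\alpha)\ge1$ such that, for all $T\ge1$, we have $a^\alpha\le\|F_0\|\le a^\alpha+3$, and
\[
\|\BF_0w-\theta w\|\ge cT^{-1/2-\alpha}\|w\|
\]
for every $\theta\ge a^\alpha/2$ and every localized $w$.
\end{lemma}

\begin{proof}
Inverting $A_0+\tau I$ in (\ref{eq:int}) gives $F_0=\left[\begin{smallmatrix}a^\alpha&0\\-h&F'\end{smallmatrix}\right]$. Here $F'$ is lower triangular Toeplitz, with unit diagonal and $k$th subdiagonal $-b_k$, and for $k\ge1$,
\[
b_k=c_\alpha\int_0^\infty\frac{\tau^\alpha\,d\tau}{(1+\tau)^{k+1}},\qquad
h_k=c_\alpha\int_0^\infty\frac{\tau^\alpha\,d\tau}{(a+\tau)(1+\tau)^k}\ge\frac{b_k}a .
\]
Summing geometric series gives $\sum_{k\ge1}b_k=1$ and $\sum_{k\ge1}h_k=a^{\alpha-1}\le1$. Thus $F'$ and its transpose have $1$-norm and $2$-norm at most $2$, and the bounds on $\|F_0\|$ follow. The $b_k$ decrease, and the beta integral shows that $ck^{-1-\alpha}\le b_k\le Ck^{-1-\alpha}$. We can therefore fix $a$ with
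\[
a^\alpha/2\ge48\sup_{T\ge1}b_{2T}/b_{5T}\ge48 .
\]

Let $w=[u;v]$ be a localized unit vector with residual norm $r$. Write $u=[u_0;u']$ and $v=[v_0;v']$. We may assume $r\le1/(a\sqrt{2T})$, since otherwise the claim holds. The residual contains the three blocks
\[
a^\alpha v_0-\theta u_0,\qquad -hv_0+F'v'-\theta u',\qquad (F')^\top u'-\theta v' .
\]
As $r\le1$, they give $|u_0|\le2|v_0|+1/\theta$, $\|u'\|\le4/\theta$ and $\|v'\|\le3/\theta$. So $1\le3|v_0|+8/\theta$, and $|v_0|\ge\frac14$. In particular, $u$ and $v$ are supported in $\{0,\dots,2T\}$.

Now sum absolute values over rows $1,\dots,2T$ of the last two blocks:
\[
\theta\|u'\|_1\le a^{\alpha-1}+2\|v'\|_1+1/a,\qquad
\theta\|v'\|_1\le2\|u'\|_1+1/a .
\]
Since $a^\alpha\le2\theta$, this gives $(\theta^2-4)\|v'\|_1\le(5\theta+2)/a$. Hence $\|v'\|_1\le6/(a\theta)$.

For $4T<k\le5T$ we have $u_k=0$, so row $k$ of $F_0v-\theta u$ has modulus at least
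\[
h_k|v_0|-b_{2T}\|v'\|_1\ge\frac{b_{5T}}{4a}-\frac{6b_{2T}}{a\theta}\ge\frac{b_{5T}}{8a}.
\]
There are $T$ such rows, so $r\ge\sqrt T\,b_{5T}/(8a)\ge cT^{-1/2-\alpha}$.
\end{proof}

\begin{theorem}\label{thm:lowerT}
For $n\ge\eps^{-3/\alpha}$, problem {\rm(T)} requires at least $c\,\eps^{-2/(1+2\alpha)}$ products.
\end{theorem}

\begin{proof}
Let $T=\lfloor c_1\eps^{-2/(1+2\alpha)}\rfloor$, and suppose that an algorithm has cost $k$ with $2k+4\le T$. Put $\ell=16T(5T+1)$, $N=(5T+1)\ell$ and $D=A_0\otimes I_\ell$. Since $6/(1+2\alpha)<3/\alpha$, we have $N\le n$. Run the algorithm on $A=QDQ^\top\oplus0$, for which $\sigma=\|F_0\|$.

On success, $\theta\ge\sigma/2\ge a^\alpha/2$. The part of the output $w$ belonging to the zero block has norm at most $\eps\sigma/\theta\le2\eps$. The remaining part $[u;v]$ thus has norm at least $\frac12$, and its residual is at most $\eps\sigma$.

Identify $\R^N$ with the $(5T+1)\times\ell$ matrices, so that $D$ acts as left multiplication by $A_0$. Stack the matrices corresponding to $g_1,\dots,g_T$ into a Gaussian matrix $\widehat G$ of size $T(5T+1)\times\ell$. A product of at most $T$ factors $A_0$ or $A_0^\top$ has no entries more than $T$ places from the diagonal. By Proposition \ref{prop:sim}(a), $[Q^\top u;Q^\top v]$ therefore corresponds to $X\widehat G$ for some complex matrix $X$ all of whose columns are localized.

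With positive probability, the algorithm succeeds and $\widehat G$ satisfies (\ref{eq:gauss}). Applying Lemma \ref{lem:tail} to each column of $X$, we then obtain, in the Frobenius norm,
\begin{align*}
\eps\sigma&\ge\|(\BF_0-\theta I)X\widehat G\|_{\rm F}
\ge\tfrac12\sqrt\ell\;cT^{-1/2-\alpha}\|X\|_{\rm F}\\
&\ge\tfrac c3T^{-1/2-\alpha}\|X\widehat G\|_{\rm F}\ge\tfrac c6T^{-1/2-\alpha}.
\end{align*}
As $\sigma\le a^\alpha+3$, this is impossible when $c_1=c_1(\alpha)$ is small.
\end{proof}

\subsection{A single product}
Let $E_T$ be the error of best uniform approximation to $|y|^\alpha$ on $[-1,1]$ by polynomials of degree at most $T$. Bernstein \cite{Ber} proved that $T^\alpha E_T$ has a positive limit.

\begin{proposition}\label{prop:lowerP}
For $n\ge\eps^{-3/\alpha}$, problem {\rm(P)} requires at least $c\,\eps^{-1/\alpha}$ products, even if $v$ is uniform on the real unit sphere.
\end{proposition}

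\begin{proof}
Let $T=\lfloor c_2\eps^{-1/\alpha}\rfloor$, and suppose that the cost $k$ satisfies $2k+2\le T$. By equioscillation there are $T+2$ nodes $y_i\in[-1,1]$ and weights with $\sum_i|\omega_i|=1$ such that $\sum_i\omega_i(|y_i|^\alpha-\pi(y_i))=E_T$ for all $\pi$ of degree at most $T$. Let $D$ be diagonal of order $n$, with entries $y_i$ of multiplicities $\ell_i\ge\max\{16T,n|\omega_i|/2\}$. This is possible because $n\ge2(16T+1)(T+2)$.

The matrix $A=iQDQ^\top$ is accretive, with $\sigma\le1$ and $\re(Fv)=c_0Q|D|^\alpha Q^\top v$. Treat $v$ as the first query and $\re z$ as the last. By Proposition \ref{prop:sim}(a), there are real polynomials $\pi_j$ of degree at most $T$ with
\[
\|g_1\|\,Q^\top\re(z-Fv)=\sum_j\pi_j(D)g_j-c_0|D|^\alpha g_1 .
\]
With positive probability, the algorithm succeeds and each of the $T+2$ blocks of $G$, of size $\ell_i\times T$, satisfies (\ref{eq:gauss}). Then $\|g_1\|^2\le9n/4$, and
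\[
\frac{9n}4\,\eps^2\ge\sum_i\frac{\ell_i}4\big(\pi_1(y_i)-c_0|y_i|^\alpha\big)^2\ge\frac n8\,c_0^2E_T^2 ,
\]
where the last step uses the Cauchy--Schwarz inequality. This is impossible when $c_2$ is small.
\end{proof}

Together with Corollary \ref{cor:arnoldi} and Theorems \ref{thm:upperN}, \ref{thm:upperT}, \ref{thm:lowerN} and \ref{thm:lowerT}, this proves Theorem \ref{thm:main}.

\section{Final considerations}\label{sec:final}
For an accretive matrix, the branch point of $z^\alpha$ contributes an error of order $d^{-\alpha}$ to a general product at degree $d$. It contributes only $d^{-\alpha-1/2}$ to a dominant singular vector's residual, and $d^{-\alpha-1}$ to the norm. The multilevel method turns these rates into total costs, and no algorithm based on products with $A$ and $A^*$ improves on them by more than a constant in the range of Theorem \ref{thm:main}.

These are worst-case statements, with no bound on the condition number. If the field of values of $A$ stays away from the origin, the inner iteration converges geometrically and the comparison changes. The model also excludes linear solves, and hence the extended Krylov variant in \cite{GS}. The constants in Algorithm 1 are large. We have neither tested it numerically nor analyzed it in finite precision, and we do not claim that Corollary \ref{cor:arnoldi} predicts the particular iteration counts reported in \cite{GS}.

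\appendix
\section{Proof of Proposition \ref{prop:sim}}
We reveal $Q$ gradually. At each stage we hold orthonormal lists $a_1,\dots,a_l$ and $b_1,\dots,b_l$, initially empty. Conditionally on the past, $Q$ is uniform among the orthogonal matrices with $Qa_i=b_i$ for all $i$. By invariance of Haar measure, this remains true after we reveal the image or preimage of a vector determined by the past and append the resulting pair.

The query $x_k$ is processed in two steps.
\begin{enumerate}
\item If $x_k$ has a nonzero component orthogonal to the $b_i$, normalize this component and append it to the $b_i$. Its preimage is conditionally uniform on the unit sphere orthogonal to the $a_i$. Realize it as the normalized projection of a fresh Gaussian vector $g_k$, and append it to the $a_i$. If the component is zero, draw $g_k$ but do not use it. In either case, $Q^\top x_k=\sum_i(b_i^\top x_k)a_i$.
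\item Let $y=DQ^\top x_k$ or $y=D^\top Q^\top x_k$, as requested. If $y$ has a nonzero component orthogonal to the $a_i$, normalize this component and append it to the $a_i$. Its image is conditionally uniform on the unit sphere orthogonal to the $b_i$. Realize it from an auxiliary Gaussian vector, and append it to the $b_i$. The answer to the query is $Qy=\sum_i(a_i^\top y)b_i$.
\end{enumerate}
After the last query, complete $Q$ according to its conditional law. This produces the correct joint law of $Q$ and the run.

By induction, after $k$ queries every $a_i$ is a combination of vectors obtained from $g_1,\dots,g_k$ by at most $k$ multiplications with $D$ or $D^\top$. If $\|x_1\|=1$, then $b_1=x_1$ and $a_1=g_1/\|g_1\|$. This proves (a).

If $D$ is symmetric, store each $a_i$ by its coefficients with respect to the vectors $D^pg_j$, $0\le p\le T$. Multiplication by $D$ shifts these coefficients. All other operations on the $a_i$ use only linear combinations and inner products, and the inner products are determined by $G^\top D^kG$ for $k\le2T$. The $b_i$ and the answers are then computed from these numbers, the auxiliary Gaussian vectors, and the random choices of the algorithm. This proves (b). \endproof

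\end{document}
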